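\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ep}{\epsilon}
\newcommand{\bx}{\bm{x}}
\newcommand{\ba}{\bm{a}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}

\title[A sharp rate for MFC with stopping]{The sharp rate $(\log N/N)^{5/6}$ for a mean field control problem with stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the rate of convergence in the mean field control problem with stopping of Cardaliaguet, Jackson and Souganidis for one family of data. The Hamiltonian is $|p|^2$, the stopping penalty is $\psi(x)-m(\T^d)$ with $\psi\geq0$ of class $C^2$, and the terminal cost is $-m(\T^d)^2/2$. We show that the uniform error is $O((\log N/N)^{2/3})$, and that it is $O((\log N/N)^{5/6})$ if $\psi$ depends on one coordinate. For $\psi(x)=1-\cos x_1$ we prove a matching lower bound, including the logarithm. Hence no smoothness assumption on the data can yield a uniform rate better than $(\log N/N)^{5/6}$ in their convergence theorem. In this example a small population is removed in many small batches, and the $N$-particle planner gains by adapting their dates to the noise.
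\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Cardaliaguet, Jackson and Souganidis \cite{CJS} introduced a problem in which a planner steers $N$ particles and may remove any of them, at a price which is non-increasing in the surviving population. They proved that the value functions converge uniformly as $N\to\infty$, without a rate. We ask how fast this convergence can be when the data are as regular as possible.

\subsection*{Statement of the problem}
Let $\T=\R/2\pi\mathbb Z$ and $T>0$, and write $|m|=m(\T^d)$. Given $K\leq N$ and $(t_0,\bx)\in[0,T]\times(\T^d)^K$, the particles follow $dX^i_t=\alpha^i_tdt+\sqrt2\,dW^i_t$ with $X^i_{t_0}=x^i$. They are removed at stopping times $\tau^i\in[t_0,T]\cup\{\infty\}$. The square-integrable controls and the stopping times may use all of the independent Brownian motions $W^i$. With $m_t=\frac1N\sum_i\delta_{X^i_t}1_{t<\tau^i}$ and $m_{t-}=\frac1N\sum_i\delta_{X^i_t}1_{t\leq\tau^i}$, the value function is
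\[
V^{N,K}(t_0,\bx)=\inf\E\Big[\frac1N\sum_{i=1}^K\Big(\int_{t_0}^{T\wedge\tau^i}L(\alpha^i_t)dt+\Psi(X^i_{\tau^i},m_{\tau^i-})1_{\tau^i<\infty}\Big)+G(m_T)\Big].
\]
Our data are
\begin{equation}\label{data}
L(a)=\tfrac14|a|^2,\quad \Psi(x,m)=\psi(x)-|m|,\quad G(m)=-\tfrac12|m|^2,\quad\text{where } 0\leq\psi\in C^2(\T^d).
\end{equation}
The Hamiltonian is $|p|^2$, and all the standing assumptions of \cite{CJS} hold, including the monotonicity of $\Psi$.

\subsection*{The mean field problem}
For a sub-probability measure $m_0$, let
\[
U(t_0,m_0)=\inf\Big\{\int_{t_0}^T\!\!\int_{\T^d}L(\alpha)\,dm_tdt+\int_{[t_0,T]\times\T^d}\Psi(x,m_{t-})\,d\mu+G(m_T)\Big\}.
\]
The infimum is over c\`adl\`ag paths $m$ of sub-probability measures, drifts $\alpha\in L^2(dm_tdt)$ and measures $\mu\geq0$ such that, in the sense of distributions,
\begin{equation}\label{fp}
\partial_tm-\Delta m+\operatorname{div}(m\alpha)=-\mu,\qquad m_{t_0-}=m_0 .
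\end{equation}
Set $m^{N,K}_{\bx}=\frac1N\sum_{i\leq K}\delta_{x^i}$. Theorem 1.3 of \cite{CJS} says that $U(t,m^{N,K}_{\bx})-V^{N,K}(t,\bx)\to0$ uniformly in $K$, $t$ and $\bx$.

\subsection*{The main results}
We begin with an upper bound.

\begin{theorem}\label{thm.upper}
Assume \eqref{data}. There is a constant $C=C(d,T,\psi)$ such that, for all $N\geq2$, $K\leq N$ and $(t,\bx)\in[0,T]\times(\T^d)^K$,
\[
0\leq U(t,m^{N,K}_{\bx})-V^{N,K}(t,\bx)\leq C\Big(\frac{\log N}N\Big)^{2/3}.
\]
If $\psi$ depends on only one coordinate, in particular if $d=1$, then $2/3$ can be replaced by $5/6$.
\end{theorem}

The data \eqref{data} reward the planner with $r^2/2$ whenever a batch of mass $r$ is removed at one instant. Linearizing this reward turns the mean field problem into the choice of a deterministic schedule of dates and bonuses, to which each particle responds separately. The $N$-particle planner may instead choose the schedule as the noise unfolds. We bound this advantage by chaining over the sizes of the batches.

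Our main result is that the second estimate cannot be improved, even for analytic data.

\begin{theorem}\label{thm.lower}
Assume \eqref{data} with $\psi(x)=1-\cos x_1$, and let $d\geq1$ and $T>0$ be arbitrary. There is $c>0$ such that, for every sufficiently large $N$, some $\bx\in(\T^d)^N$ satisfies
\[
U(0,m^{N,N}_{\bx})-V^{N,N}(0,\bx)\geq c\Big(\frac{\log N}N\Big)^{5/6}.
\]
\end{theorem}

The exponent can be guessed as follows. Consider a population of small mass $\ep$. Removing a layer of width $\ell$ around the zero of $\psi$ earns about $(\ep\ell)^2$ and costs about $\ep\ell^3$. Thus $\ell\approx\ep$, and there are about $1/\ep$ batches of mass $\ep^2$. Just before a batch, the optimal drift changes the density in the layer by a relative amount $\ep^2$, while the sampling noise there is $(N\ep^2)^{-1/2}$. When $N\ep^6\gtrsim\log N$, the date of the batch can therefore be read off from the particles. The planner can then keep polynomially many dates open and use the one the particles select. This gains an amount of order $\log N/N$ per batch, and $\ep\approx(\log N/N)^{1/6}$ gives the stated rate.

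For this to work, moving the dates must cost almost nothing, and the optimal dates are not explicit. The main step is to prove that they are well separated (Proposition \ref{prop.sep}). They repel each other like a Riesz gas with kernel $|t|^{-1/2}$. A conservation law gives a first separation bound, which we improve by a maximum principle for a fractional Laplacian in time.

The configurations in Theorem \ref{thm.lower} depend on $N$, and we make no claim about the sharp rate at a fixed initial measure. We also do not know whether other smooth data converge more slowly, or whether the exponent $2/3$ is attained when $d\geq2$.

\subsection*{Related literature}
The closest work is \cite{CJS}. Convergence for mean field optimal stopping without drift control was proved in \cite{TTZ,He}.

Without stopping, an algebraic rate was obtained in \cite{CDJS}. For costs which are only Lipschitz in the Wasserstein distance, Munoz \cite{Mun} found the sharp exponents; the lower bounds there use costs which are not smooth. For smooth data, Daudin, Delarue and Jackson \cite{DDJ} proved the uniform rate $N^{-1/2}$, and the rate is $1/N$ locally in an open dense set \cite{CJMS}. The rate $N^{-1/2}$ was once thought to be optimal because of an example which reduces to vanishing viscosity. Chaintron and Daudin \cite{CD} showed that, for the quadratic Hamiltonian, the optimal rate in that example is $\log N/N$. This is the strongest earlier lower bound we know for smooth data and a quadratic Hamiltonian, with or without stopping. Theorem \ref{thm.lower} exceeds it by a power of $N$.

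We borrow several ideas. The Cole--Hopf transformation is used for lower bounds in \cite{DDJ,Mun}, and linearizing a square by an auxiliary field is classical for the Curie--Weiss model. Chaining was combined with entropy inequalities in \cite{AAV}. The use of a maximum principle to separate energy-minimizing points goes back to Dahlberg \cite{Dah} and to an unpublished argument of Lieb; see \cite{PS,HRSV} for Riesz kernels. Our interaction is only asymptotically of Riesz type and its charges are unknown, so we give a direct proof.

\subsection*{Organization of the paper}
Section \ref{sec.prelim} contains representation formulas for the two value functions. Theorem \ref{thm.upper} is proved in Section \ref{sec.upper}. Section \ref{sec.dates} studies the optimal dates, and Section \ref{sec.lower} contains the proof of Theorem \ref{thm.lower}.

\section{Notation and preliminaries}\label{sec.prelim}

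\subsection*{Notation}
Positive constants $c,C$ depend only on $d$, $T$ and $\psi$. We set $\delta=\log N/N$. Brownian motion has generator $\Delta$, semigroup $P_s$ and kernel $p_s$. For $d=1$ and $0<s\leq2T$, we freely use the standard bounds
\[
\|\partial_x^np_s\|_\infty\leq C_ns^{-(n+1)/2},\qquad\|\partial_xP_sf\|_\infty\leq Cs^{-1/2}\|f\|_\infty,
\]
and the fact that $p_s(x-\pi)$ and its derivatives are bounded on $\{|x|\leq1\}$. For functions of time with countable support, $\langle b,r\rangle=\sum_sb(s)r(s)$ and $\|r\|^2=\langle r,r\rangle$. For functions of space, $\langle\cdot,\cdot\rangle$ is the $L^2$ product.

\subsection*{The representation formulas}
In either problem, let $r(s)=|m_{s-}|-|m_s|$ be the mass removed at time $s$. The chain rule for the monotone function $|m_t|$ gives
\begin{equation}\label{chain}
\int_{[t_0,T]}|m_{t-}|\,d|m_t|-\tfrac12|m_T|^2=-\tfrac12|m_{t_0-}|^2-\tfrac12\|r\|^2 .
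\end{equation}
We therefore work with the rewards
\[
\cR(t_0,m)=-U(t_0,m)-\tfrac12|m|^2,\qquad \cR^N(t_0,\bx)=-V^{N,K}(t_0,\bx)-\tfrac12(K/N)^2,
\]
so that the error to be estimated is $\cR^N-\cR$. From now on, $X^i$ denotes the uncontrolled motion started from $x^i$, and
\[
F(\btau)=\frac N2\|r\|^2-\sum_{i=1}^K\psi(X^i_{\tau^i})1_{\tau^i<\infty},\qquad r(s)=\frac1N\#\{i:\tau^i=s\}\quad(s\leq T).
\]

\begin{lemma}\label{lem.ch}
We have $N\cR^N(t_0,\bx)=\log\sup_{\btau}\E e^{F(\btau)}$.
\end{lemma}

\begin{proof}
Rounding the finite $\tau^i$ up to a grid containing $T$ can only increase $\|r\|$, so the supremum is approached by grid-valued strategies. On a grid, dynamic programming gives an optimal strategy which uses only the current positions of the surviving particles. In particular, the supremum is the same in every filtration for which the $X^i$ are independent Brownian motions.

By \eqref{chain}, $N\cR^N$ is the supremum of $\E[F-\frac14\sum_i\int|\alpha^i|^2]$, with $F$ evaluated on the controlled paths; note that we may take $\alpha^i=0$ after $\tau^i$. The Bou\'e--Dupuis formula \cite{BD} states that, for bounded measurable $\Phi$ on path space,
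\[
\log\E e^{\Phi(X)}=\sup_\alpha\E\Big[\Phi\Big(X+\int_{t_0}^\cdot\alpha\Big)-\frac14\int_{t_0}^T|\alpha|^2\Big].
\]
Applied to each stopping rule, it gives the inequality $\geq$. For bounded controls, the reverse inequality follows from Girsanov's theorem, Jensen's inequality and the first paragraph. General controls are handled by truncation.
\end{proof}

A \emph{schedule} is a finitely supported function $b:[t_0,T]\to[0,\infty)$. The points of its support are its \emph{dates}, and its values are the \emph{bonuses}. For one Brownian particle, define
\[
w_b(t,x)=\sup_{\tau\geq t}\E_{t,x}\exp\big((b(\tau)-\psi(X_\tau))1_{\tau<\infty}\big),\qquad J(b)=\int\log w_b(t_0,\cdot)\,dm_0-\tfrac12\|b\|^2 .
\]
Since $\psi\geq0$, it is enough to stop at dates or never. Thus $w_b$ solves the backward heat equation between dates, $w_b(T+)=1$, and
\begin{equation}\label{rec}
w_b(t)=\max\{e^{b(t)-\psi},\,w_b(t+)\}.
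\end{equation}

\begin{lemma}\label{lem.dual}
We have $\cR(t_0,m_0)=\sup_bJ(b)$. Moreover, $\cR^N(t_0,\bx)\geq\cR(t_0,m^{N,K}_{\bx})$.
\end{lemma}

\begin{proof}
Between dates, $u=\log w_b$ solves $\partial_tu+\Delta u+|Du|^2=0$. At all times, $u(t)\geq u(t+)$ and $u(t)\geq b(t)-\psi$. Test \eqref{fp} with $u$ between consecutive dates, and use that $m_{t-}-m_t=\mu(\{t\}\times\cdot)$ \cite[Lemma 4.1]{CJS}. Since $\alpha\cdot Du-|Du|^2\leq|\alpha|^2/4$, we get
\[
\int(b(t)-\psi(x))\,d\mu-\frac14\iint|\alpha|^2dm_tdt\leq\int u(t_0,\cdot)\,dm_0 .
\]
Equality holds if $\alpha=2Du$, which is bounded, and $\mu$ removes at each date all the mass in $\{e^{b(t)-\psi}>w_b(t+)\}$. Now use \eqref{chain}, write $\frac12\|r\|^2=\sup_b\{\langle b,r\rangle-\frac12\|b\|^2\}$, and exchange the suprema. This proves the first claim. For the second, note that
\begin{equation}\label{lin}
e^{F(\btau)}\geq e^{-N\|b\|^2/2}\prod_i\exp\big((b(\tau^i)-\psi(X^i_{\tau^i}))1_{\tau^i<\infty}\big),
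\end{equation}
and let each particle use its own optimal rule for $w_b$.
\end{proof}

\section{The upper bound}\label{sec.upper}

The proof of Theorem \ref{thm.upper} uses three lemmata. The first says that, in one variable, a bonus $\beta$ available at all times can be imitated with about $\beta^{-1/2}$ dates.

\begin{lemma}\label{lem.hit}
Suppose that $\psi$ depends on one coordinate, and let $0<\beta\leq1$. There is a schedule $b^\beta$ with at most $C\beta^{-1/2}$ dates and $\|b^\beta\|^2\leq C\beta^{3/2}$ such that, from every $(t,x)$, some stopping time $\sigma\geq t$ satisfies
\[
\E_{t,x}\big[(b^\beta(\sigma)-\psi(X_\sigma))1_{\sigma<\infty}\big]\geq\beta-\psi(x).
\]
\end{lemma}

\begin{proof}
We may take $d=1$. Put a bonus $A\beta$ at each date $s_j=T-j^2\beta\geq t_0$, $j\geq0$. If $\psi(x)\geq\beta$, take $\sigma=\infty$. Otherwise, since $|\psi'|^2\leq2\|\psi''\|_\infty\psi$, we have $\psi\leq C_0\beta$ on $I=[x-\sqrt\beta,x+\sqrt\beta]$. Let $\sigma$ be the first date $s_j\geq t$ at which $X\in I$.

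The available dates are $s_0,\dots,s_n$, where $T-t\leq(n+1)^2\beta$. At each of them, $X\in I$ with probability at least $c/(n+1)$, so the expected number of visits is at least $c$. After a visit at $s_k$, the expected number of further visits is at most $C\sum_{j<k}(k^2-j^2)^{-1/2}\leq C$. Hence $\PP(\sigma<\infty)\geq c_0>0$, and $A=C_0+1/c_0$ works.
\end{proof}

Fix $(t_0,\bx)$ and let $m_0=m^{N,K}_{\bx}$. Since $0\leq\cR\leq\cR^N\leq1/2$, we may assume that $N$ is large. Let $\mathcal T=\{s_0<s_1<\cdots\}$ divide $[t_0,T]$ into $N^4$ equal parts, with $\mathcal T=\{T\}$ if $t_0=T$. Let $\btau$ be an optimal grid-valued strategy which uses only the surviving particles, and write $F=F(\btau)$.

Outside an event of probability $CN^5e^{-cN^2}$, no particle moves by more than $1/N$ during a step of the grid. Since $F\leq N/2$ for every strategy and $\E e^F\geq1$, rounding shows that $N\cR^N\leq\log\E e^F+C$. Define $d\Q=e^Fd\PP/\E e^F$, and let $\cH$ be the relative entropy of $\Q$ with respect to $\PP$. Then, for every bounded $\Phi$,
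\begin{equation}\label{gibbs}
N\cR^N\leq\E_\Q F-\cH+C\qquad\text{and}\qquad\E_\Q\Phi-\cH\leq\log\E e^\Phi .
\end{equation}
We measure the contribution of the small batches by $\phi(\beta)=\E_\Q\sum_sr(s)^21_{r(s)\leq\beta}$.

\begin{lemma}\label{lem.small}
For $\beta\geq\delta^{2/3}$ we have $\phi(\beta)\leq C\beta^\gamma$, where $\gamma=1$ in general and $\gamma=3/2$ if $\psi$ depends on one coordinate.
\end{lemma}

\begin{proof}
Since $\sum_sr(s)\leq1$, we have $\phi(\beta)\leq\min\{\beta,1\}$. Now let $\psi$ depend on one coordinate and $\beta\leq1$. Define $\btau'$ as follows: a particle which $\btau$ removes in a batch of mass at most $\beta$ is kept, and from then on follows the rule of Lemma \ref{lem.hit}. The other removal times are unchanged. If $r''$ records the new removals, the new batch sizes $r'$ satisfy
\[
\tfrac12\|r'\|^2\geq\tfrac12\|r1_{r>\beta}\|^2+\langle b^\beta,r''\rangle-\tfrac12\|b^\beta\|^2 .
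\]
Neither $\btau$ nor $F$ depends on the increments of $X^i$ after $\tau^i$. Under $\Q$, these increments are therefore still Brownian given $\btau$ and $X^i_{\tau^i}$. By Lemma \ref{lem.hit},
\[
\tfrac1N\E_\Q[F(\btau')-F]\geq-\tfrac12\phi(\beta)+\beta\,\E_\Q\sum_sr(s)1_{r(s)\leq\beta}-C\beta^{3/2}\geq\tfrac12\phi(\beta)-C\beta^{3/2}.
\]
By \eqref{gibbs} and Lemma \ref{lem.ch}, the left side is at most $C/N\leq C\beta^{3/2}$.
\end{proof}

For a schedule $b$ supported in $\mathcal T$, set $u^i_j=\log w_b(s_j,X^i_{s_j})$ and $\tilde u^i_j=\log w_b(s_j+,X^i_{s_j})$. Following the multiplicative Doob decomposition, we introduce a martingale term and a regret,
\begin{align*}
\Lambda_b&=\sum_i\sum_{j\geq1:\,s_j\leq\tau^i}(u^i_j-\tilde u^i_{j-1}),\\
\Xi_b&=\sum_i\sum_{j\geq0}\Big[(u^i_j-\tilde u^i_j)1_{s_j<\tau^i}+\big(u^i_j-b(s_j)+\psi(X^i_{s_j})\big)1_{s_j=\tau^i}\Big]\geq0 .
\end{align*}
Telescoping the sums and completing the square gives the pathwise identity
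\begin{equation}\label{ident}
F=NJ(b)+\Lambda_b-\Xi_b+\tfrac N2\|r-b\|^2 .
\end{equation}

\begin{lemma}\label{lem.link}
We have $\E e^{\Lambda_b}=1$. If $b\leq b'\leq b+\beta$ on $\mathcal T$ and $0<\theta\beta\leq1/2$, then
\[
\E\exp\Big(\Lambda_b+\theta(\Lambda_{b'}-\Lambda_b)-2\theta^2\beta\big(\Xi_{b'}+N\langle b'-b,r\rangle\big)\Big)\leq1 .
\]
\end{lemma}

\begin{proof}
Given the past at time $s_{j-1}$, the set of surviving particles is known, and the variables $\exp(u^i_j-\tilde u^i_{j-1})$ are independent with mean one. This gives the first claim.

For the second, drop the index $i$, use primes for $b'$, and set $z_j=u'_j-u_j$ and $\tilde z_j=\tilde u'_j-\tilde u_j$. Both lie in $[0,\beta]$. Under the conditional law tilted by $\exp(u_j-\tilde u_{j-1})$, the mean of $e^{z_j}$ is $e^{\tilde z_{j-1}}$. Let $g(z)=\theta z-\theta^2z^2$. On $[0,\beta]$ we have $g''+(g')^2-g'\leq0$, so $y\mapsto e^{g(\log y)}$ is concave on $[1,e^\beta]$. By Jensen's inequality,
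\[
\exp\big(u_j-\tilde u_{j-1}+g(z_j)-g(\tilde z_{j-1})\big)
\]
has conditional mean at most one. We multiply these factors over $j$ and over the surviving particles. It remains to bound the quadratic terms. For each particle,
\[
\sum_{j\geq1:\,s_j\leq\tau}(z_j^2-\tilde z_{j-1}^2)\leq\sum_j\big[(z_j^2-\tilde z_j^2)1_{s_j<\tau}+z_j^21_{s_j=\tau}\big].
\]
Here $z_j^2-\tilde z_j^2\leq2\beta(u'_j-\tilde u'_j)$, because $u_j\geq\tilde u_j$. Also $z_j^2\leq\beta(u'_j-b'+\psi)+\beta(b'-b)$, because $u_j\geq b-\psi$. The sum over the particles is thus at most $2\beta(\Xi_{b'}+N\langle b'-b,r\rangle)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.upper}]
The left inequality is in Lemma \ref{lem.dual}. Let $\mathcal B$ be the set of maps $\mathcal T\to\{0,\frac1N,\dots,1\}$, and let $n(b)$ be the number of dates of $b$. Then $\sum_{\mathcal B}N^{-6n(b)}\leq(1+N^{-5})^{N^4+1}\leq e$. Consequently, if $\E e^{\Phi_b}\leq1$ for all $b\in\mathcal B$ and $\hat b\in\mathcal B$ is random, \eqref{gibbs} gives
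\begin{equation}\label{union}
\E_\Q\Phi_{\hat b}-\cH\leq1+6\log N\;\E_\Q n(\hat b).
\end{equation}
Let $\beta_l=2^{-l}\delta^{1/3}$ for $0\leq l\leq l_*$, where $l_*$ is the last index with $\beta_l\geq\delta^{2/3}$. Set
\[
\hat b_l=r1_{r>\beta_l},\qquad a_l=\tfrac1N(\E_\Q\Lambda_{\hat b_l}-\cH),\qquad\xi_l=\tfrac1N\E_\Q\Xi_{\hat b_l}.
\]
Summing Lemma \ref{lem.small} over dyadic batch sizes, we find $\E_\Q n(\hat b_l)\leq C\beta_l^{\gamma-2}$. Since $J\leq\cR$, we deduce from \eqref{gibbs}, \eqref{ident} and Lemma \ref{lem.small} that
\begin{equation}\label{star}
(\cR^N-\cR)+\xi_l\leq a_l+C\beta_l^\gamma ,
\end{equation}
and both terms on the left are non-negative.

By \eqref{union}, $a_0\leq C\delta\beta_0^{\gamma-2}=C\delta^{(1+\gamma)/3}$. For $l<l_*$, let $\theta_l=(\delta/\beta_l^3)^{1/2}\geq1$, and note that $\sum_l\theta_l\beta_l\leq C\delta^{1/6}$. We apply \eqref{union}, with $\hat b=\hat b_{l+1}$, to the exponents of Lemma \ref{lem.link} indexed by $b'\in\mathcal B$, where $b=b'1_{b'>\beta_l}$. This yields
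\[
a_l+\theta_l(a_{l+1}-a_l)\leq C\delta\beta_l^{\gamma-2}+2\theta_l^2\beta_l\big(\xi_{l+1}+\phi(\beta_l)\big).
\]
Dividing by $\theta_l$ and bounding $\xi_{l+1}$ by \eqref{star}, we obtain
\[
(1-2\theta_l\beta_l)\,a_{l+1}^+\leq a_l^++C\delta^{1/2}\beta_l^{\gamma-1/2}.
\]
Iteration gives $a_{l_*}\leq C\delta^{(1+\gamma)/3}$. Since $\beta_{l_*}^\gamma\leq C\delta^{2\gamma/3}\leq C\delta^{(1+\gamma)/3}$, the theorem follows from \eqref{star}.
\end{proof}

\section{The optimal dates}\label{sec.dates}

In this section $d=1$, $\psi=1-\cos x$, and the initial condition is $(0,\ep\delta_\pi)$ with $\ep$ small. We identify $\T$ with $(-\pi,\pi]$. The symbol $o(1)$ refers to $\ep\to0$ and is uniform in all indices.

\subsection*{Plans and their basic properties}
A \emph{plan} $\cP=(t_k,b_k,D_k)_{k\leq n}$ consists of dates $t_1<\dots<t_n$ in $[0,T]$, bonuses $b_k>0$ and Borel sets $D_k$. Let $X$ start from $\pi$, and let $\tau$ be the first $t_k$ with $X_{t_k}\in D_k$. Set $Y=e^{b_k-\psi(X_{t_k})}$ on $\{\tau=t_k\}$ and $Y=1$ on $\{\tau=\infty\}$, and define
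\[
Z=\E Y,\qquad J(\cP)=\ep\log Z-\tfrac12\sum b_k^2 .
\]
Let $q(t,\cdot)$ be the density of $X_t$ on $\{\tau\geq t\}$. Let $v(t,x)$ be the expected payoff from $(t,x)$ when only the dates after $t$ are used. With
\[
\mu_k=q(t_k)1_{D_k},\qquad\nu_k=(e^{b_k-\psi}-v(t_k))1_{D_k},\qquad\bar\mu_k=\int\mu_k,\qquad\bar\nu_k=\int|\nu_k|,
\]
we have, when $t_1>0$, that $\sum\bar\mu_k\leq1$ and
\begin{equation}\label{duhamel}
q(t)=p_t(\cdot-\pi)-\sum_{t_j<t}P_{t-t_j}\mu_j,\qquad v(t)=1+\sum_{t_j>t}P_{t_j-t}\nu_j .
\end{equation}
A superscript $k$ refers to the plan with the $k$-th entry deleted. If that entry is moved to a time $t$ which is not another date, then $Z$ becomes
\begin{equation}\label{move}
Z^k+\Gamma_k(t),\qquad\text{where}\quad\Gamma_k(t)=\int_{D_k}q^k(t)\big(e^{b_k-\psi}-v^k(t)\big)dx .
\end{equation}

Fix an integer $n_0\geq\ep^{-2}$; no constant below depends on it. By \eqref{rec}, $w_b(0,\pi)$ is continuous in the dates and bonuses, provided coinciding dates are given the largest of their bonuses. Also $J(b)\leq\ep\max b-\frac12\|b\|^2$. Hence $J$ has a maximizer $b$ among schedules with at most $n_0$ dates. For the rest of the section, $\cP$ is the associated plan, with $D_k=\{e^{b_k-\psi}>w_b(t_k+)\}$. It maximizes $J$ among plans with at most $n_0$ entries, and it satisfies $v(t)=w_b(t+)\geq1$, $\nu_k\geq0$ and $D_k\subset\{\psi<b_k\}$.

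\begin{lemma}\label{lem.basic}
We have $t_1>0$, and the following hold.

\emph{(i)} $b_k\leq C\ep^2$, $D_k\subset[-C\ep,C\ep]$ and $b_k=\ep\bar\mu_k(1+O(\ep^2))$.

\emph{(ii)} $t_{k+1}-t_k\geq b_{k+1}$.

\emph{(iii)} $D_k=(-\ell_k,\ell_k)$ for some $\ell_k>0$. The functions $q(t)$ and $v(t)$ are even, and on $(0,\pi)$ they are respectively non-decreasing and non-increasing.
\end{lemma}

\begin{proof}
Differentiating $J(\cP)$ in $b_k$ gives
\begin{equation}\label{foc}
b_k=\ep\,\E[Y;\tau=t_k]/Z .
\end{equation}
Thus $b_k\leq\ep$ and $D_k\subset\{|x|\leq1\}$. Moreover $\PP(\tau=t_1)>0$, which forces $t_1>0$. Now \eqref{foc} gives $b_k\leq C\ep|D_k|\leq C\ep\sqrt{b_k}$, and (i) follows.

For (ii), let $h=t_{k+1}-t_k$. Delete the date $t_k$, use the bonus $b_k+b_{k+1}$ at $t_{k+1}$, and on $\{\tau=t_k\}$ stop at $t_{k+1}$ instead. Since $P_h\psi\leq\psi+h$, the new expected payoff is at least
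\[
\E\big[Y\exp\big((b_{k+1}-h)1_{\tau=t_k}+b_k1_{\tau=t_{k+1}}\big)\big].
\]
By Jensen's inequality and \eqref{foc}, $\ep\log Z$ increases by at least $2b_kb_{k+1}-b_kh$, while $\frac12\|b\|^2$ increases by $b_kb_{k+1}$. Optimality gives $h\geq b_{k+1}$.

For (iii), we show by backward induction that $v(t_k)$ is even and $0\leq-v_x(t_k)\leq\sin x$ on $(0,\pi)$. This is clear for $k=n$. If it holds for $k$, then $0\leq-\partial_xw_b(t_k)\leq e^{b_k}\sin x$ by \eqref{rec}. Between dates this derivative evolves by the Dirichlet heat semigroup of $(0,\pi)$, which multiplies $\sin x$ by $e^{-h}$ in time $h$. So (ii) closes the induction. It follows that $e^{b_k-\psi}-v(t_k)$ is non-increasing in $|x|$ on $\{\psi\leq b_k\}$, and $D_k$ is a symmetric interval. Finally, the stated shape of $q$ is that of $p_t(\cdot-\pi)$. It is preserved by the heat flow and by the removal of such an interval.
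\end{proof}

In every plan obtained from $\cP$ by deleting entries or moving dates, we consequently have
\begin{equation}\label{crude}
1\leq Y,\,Z,\,v\leq1+C\ep^2,\qquad0\leq\mu_j\leq C1_{D_j},\qquad|\nu_j|\leq C\ep^21_{D_j}.
\end{equation}

Let $S_k=\sum_{l>k}\bar\nu_l$. We call an index $k\geq1$, and its date,
\[
\text{\emph{regular} if }\frac{S_k}{S_0}\geq\frac15,\qquad\text{\emph{inner} if }\frac14\leq\frac{S_k}{S_0}\leq\frac34,\qquad\text{\emph{central} if }\frac13\leq\frac{S_k}{S_0}\leq\frac23 .
\]

\begin{lemma}\label{lem.many}
We have $c\ep^2\leq S_0\leq C\ep^2$. There are at least $c/\ep$ central and at most $C/\ep$ regular indices. For regular $k$,
\[
b_k\geq c\ep^2,\qquad\bar\mu_k\geq c\ep,\qquad\ell_k\geq c\ep,\qquad q(t_k,\ell_k)\geq c .
\]
Finally, there is a constant $\eta>0$ such that the inner dates lie in $[2\eta,T-2\eta]$, and every date within $2\eta$ of a central date is inner.
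\end{lemma}

\begin{proof}
With positive probability, $X$ reaches $0$ before $T$. Lemma \ref{lem.hit} and Jensen's inequality then give $J(b^\beta)\geq c\ep\beta-C\beta^{3/2}$. Taking $\beta$ to be a small multiple of $\ep^2$, we get $J(\cP)\geq c\ep^3$. Hence
\[
c\ep^2\leq Z-1=\sum_l\langle p_{t_l}(\cdot-\pi),\nu_l\rangle\leq CS_0,\qquad S_0=\int(v(0)-1)\leq C\ep^2 .
\]
Since $\bar\nu_l\leq C\ep^3$, there are at least $c/\ep$ central indices.

Extend $v$ to negative times by \eqref{duhamel}; it still satisfies \eqref{crude}. Let $I\subset[0,T]$ be an interval of length $h\geq\ep^2$. Evaluating $v$ at $(\inf I-h,0)$, we find
\begin{equation}\label{sqrt}
\sum_{t_l\in I}\bar\nu_l\leq C\ep^2\sqrt h .
\end{equation}
This gives the existence of $\eta$.

Let $k$ be regular. By \eqref{sqrt}, the dates within $\ep^2$ of $t_k$ contribute $O(\ep^3)$ to $S_k$. The other terms in \eqref{duhamel} give $v(t_k)\geq1+c\ep^2$ on $D_k$. As $D_k$ is not empty, $b_k\geq c\ep^2$. The remaining claims follow from Lemma \ref{lem.basic}, \eqref{crude} and $\sum\bar\mu_k\leq1$.
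\end{proof}

\subsection*{A first separation estimate}
The problem is autonomous, so optimality in the dates takes the form of a conservation law. This gives the next lemma.

\begin{lemma}\label{lem.rough}
\emph{(i)} If $k+1$ is regular, then $t_{k+1}-t_k\geq c\ep^{4/3}$.

\emph{(ii)} If $k$ is inner, then $\bar\nu_k\geq c\ep^3$ and, for $0\leq p<3/4$ and $h>0$,
\begin{equation}\label{count}
\ep\sum_{j\text{ inner},\ 0<|t_j-t_k|\leq h}|t_j-t_k|^{-p}\leq C_ph^{3/4-p}.
\end{equation}

\emph{(iii)} Uniformly in central $k$, the ratios $\bar\mu_j/\bar\mu_k$ and $\bar\nu_j/\bar\nu_k$ tend to $1$ as $\ep+|t_j-t_k|\to0$.
\end{lemma}

\begin{proof}
Keep the bonuses and the sets fixed, and view $Z$ as a smooth function of the gaps $h_k=t_{k+1}-t_k$, $0\leq k<n$, where $t_0=0$. For any $t\in(t_k,t_{k+1})$, the derivative $\mathcal E_k=\partial Z/\partial h_k$ is
\begin{equation}\label{energy}
\mathcal E_k=-\int q_x(t)v_x(t)\,dx=\sum_{l>k}\langle p''_{t_l}(\cdot-\pi),\nu_l\rangle-\sum_{j\leq k<l}\langle\mu_j,\partial_{xx}P_{t_l-t_j}\nu_l\rangle .
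\end{equation}
The first sum is $O(\ep^2)$, and the second is empty when $k=0$. For $1\leq k<n$, optimality of $t_k$ gives $\mathcal E_{k-1}=\mathcal E_k$. Hence $\mathcal E_k=O(\ep^2)$ for every $k$.

Let $k+1$ be regular, so that $h_k\geq c\ep^2$ by Lemmata \ref{lem.basic} and \ref{lem.many}. Just after $t_k$, the non-negative measure $q_x$ on $(0,\pi)$ has an atom of mass at least $c$ at $\ell_k$. Just before $t_{k+1}$, we have $-v_x\geq\sin x\,1_{(0,\ell_{k+1})}$. The Dirichlet heat kernel of $(0,\pi)$ at time $h\in[c\ep^2,T]$ is at least $c\,xy\,h^{-3/2}$ for $x,y\leq C\ep$. Therefore $\mathcal E_k\geq c\ep^4h_k^{-3/2}$, which proves (i).

If $j$ is inner, both adjacent gaps satisfy (i). The gradient bound for $P_s$ shows that the oscillations of $q(t_j)$ and $\ep^{-2}v(t_j)$ on $D_j$ are $O(\ep^{1/3})$. Put
\[
\rho_j=q(t_j,0),\qquad y_j=\ep^{-2}(v(t_j,0)-1),\qquad\lambda_j=\ell_j/\ep .
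\]
Then $\rho_j,\lambda_j\in[c,C]$. Since $e^{b_j-\psi}=v(t_j)$ at $\ell_j$, we have $\nu_j=\frac12(\ell_j^2-x^2)+o(\ep^2)$ on $D_j$. Thus
\begin{equation}\label{profile}
\bar\mu_j=(2\lambda_j\rho_j+o(1))\ep,\qquad\bar\nu_j=(\tfrac23\lambda_j^3+o(1))\ep^3,\qquad2\lambda_j\rho_j=y_j+\tfrac12\lambda_j^2+o(1),
\end{equation}
where the last relation compares two expressions for $b_j/\ep^2$.

For $|x|\leq C\ep$ and $c\ep^{4/3}\leq s\leq T$, we have $-p_s''(x)\geq cs^{-3/2}$. So, at a gap between inner dates, \eqref{energy} implies
\[
\sum_{j\leq k<l}\bar\mu_j\bar\nu_l(t_l-t_j)^{-3/2}\leq C\ep^2 .
\]
Given inner $i<i'$, we use this at the middle gap and keep the terms with $i\leq j$ and $l\leq i'$. We obtain $t_{i'}-t_i\geq c(\ep(i'-i))^{4/3}$, and \eqref{count} follows by summation.

It remains to prove (iii). Deleting an inner entry $j$ cannot increase $J$. By \eqref{move} and $Z^j\geq1$, this gives $\frac12b_j^2\leq\ep\Gamma_j(t_j)=\ep\langle q(t_j),\nu_j\rangle$, that is, $\lambda_j\geq3\rho_j-o(1)$. This selects a root of the quadratic relation in \eqref{profile}:
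\begin{equation}\label{root}
\lambda_j=2\rho_j+(4\rho_j^2-2y_j)^{1/2}+o(1).
\end{equation}
Now let $k$ be central and $s=|t_j-t_k|$ small. In \eqref{duhamel}, the dates within $\sqrt s$ of $t_k$ contribute $O(s^{1/8})$ to each of $\rho_j,\rho_k,y_j,y_k$, by \eqref{count}. The remaining terms change by $O(s\cdot s^{-3/4})$ between $t_j$ and $t_k$. Hence $|\rho_j-\rho_k|+|y_j-y_k|\leq Cs^{1/8}$, and (iii) follows from \eqref{profile} and \eqref{root}.
\end{proof}

\subsection*{The improved separation estimate}
The exponent $4/3$ is not enough for the next section, which needs an exponent smaller than $6/5$.

\begin{proposition}\label{prop.sep}
There is a constant $\eta_1\in(0,\eta)$ such that, for small $\ep$, every central $k$ and every $p\geq9/10$,
\[
\sum_{0<|t_j-t_k|\leq\eta_1}|t_j-t_k|^{-p}\leq\ep^{-8p/7}.
\]
In particular, $|t_j-t_k|\geq\ep^{8/7}$ for all $j\neq k$.
\end{proposition}

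\begin{proof}
We first compare $\cP$ with the plan without its $k$-th entry. We have $0\leq q^k(t)-q(t)\leq P_{t-t_k}\mu_k$ for $t>t_k$ and $0\leq v(t)-v^k(t)\leq P_{t_k-t}\nu_k$ for $t<t_k$, and these differences vanish otherwise. By Lemma \ref{lem.rough}(i),
\begin{equation}\label{deleted}
0\leq\mu^k_j-\mu_j\leq C\ep^{1/3}1_{D_j},\qquad0\leq\nu^k_j-\nu_j\leq C\ep^{7/3}1_{D_j}.
\end{equation}
Also $\sum_j\bar\mu^k_j\leq1$ and $\sum_j\bar\nu^k_j=\int(v^k(0)-1)\leq C\ep^2$.

Set $\hat q(t)=q^k(t)-q^k(t_k)$ and $\hat v(t)=v^k(t)-v^k(t_k)$. By optimality and \eqref{move},
\[
0\geq\Gamma_k(t)-\Gamma_k(t_k)=\langle\hat q(t),\nu_k\rangle-\langle\mu_k,\hat v(t)\rangle-\int_{D_k}\hat q(t)\hat v(t)\,dx .
\]
For $j\neq k$, define the interaction
\[
f_j(t)=\langle\mu^k_j,P_{t-t_j}\nu_k\rangle\ \text{ if }t>t_j,\qquad f_j(t)=\langle\mu_k,P_{t_j-t}\nu^k_j\rangle\ \text{ if }t<t_j .
\]
Let $d\omega=|t-t_k|^{-7/5}1_{|t-t_k|\leq\eta}\,dt$ and $\mathcal Lf=\int(f(t_k)-f(t))\,d\omega$. Inserting \eqref{duhamel} and integrating against $\omega$, we get
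\begin{equation}\label{mp}
\sum_{j\neq k}\mathcal Lf_j\leq C\ep^3+C\ep\,\Big\|\sup_{D_k}|\hat q|\Big\|_{L^2(\omega)}\Big\|\sup_{D_k}|\hat v|\Big\|_{L^2(\omega)} .
\end{equation}

We start with the right side. Write $s_j=t_j-t_k$. The $j$-th term of $\hat q$ is bounded by $C\bar\mu^k_j|t-t_k||s_j|^{-3/2}$ when $|t-t_k|\leq|s_j|/2$, and by $C\ep|s_j|^{-1/2}+C\ep(\ep^2+|t-t_j|)^{-1/2}$ for all $t$. Its norm in $L^2(\omega)$ is therefore at most $C\ep|s_j|^{-7/10}\sqrt{\log(1/\ep)}$, and at most $C\bar\mu^k_j$ if $|s_j|>2\eta$. Since $7/10<3/4$, \eqref{count} shows that the first norm in \eqref{mp} is $O(\sqrt{\log(1/\ep)})$. The same argument bounds the second norm, with an extra factor $\ep^2$. So the right side of \eqref{mp} is at most $C\ep^3\log(1/\ep)$.

For the left side, suppose that $|s_j|$ is small and rescale:
\[
g_j(z)=\frac{\sqrt{4\pi|s_j|}}{\bar\mu_k\bar\nu_k}f_j(t_k+s_jz),\qquad
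\mathcal Lf_j=\frac{\bar\mu_k\bar\nu_k}{\sqrt{4\pi}\,|s_j|^{9/10}}\int_{|z|\leq\eta/|s_j|}\frac{g_j(0)-g_j(z)}{|z|^{7/5}}\,dz .
\]
We have $0\leq g_j(z)\leq C|z-1|^{-1/2}$, and $|g_j(z)-g_j(0)|\leq C|z|$ for $|z|\leq1/2$. Since $\ep^2/|s_j|\leq C\ep^{2/3}$, Lemma \ref{lem.rough}(iii) and \eqref{deleted} show that $g_j(z)\to|z-1|^{-1/2}$ for $z\neq1$, as $\ep+|s_j|\to0$. By dominated convergence, the integral tends to
\[
\int_\R\frac{1-|y|^{-1/2}}{|1-y|^{7/5}}\,dy=\int_{-1}^1\frac{(1-|y|^{1/2})(|y|^{-3/5}-|y|^{-1/2})}{|1-y|^{7/5}}\,dy>0,
\]
where we substituted $1/y$ for $y$ on $\{|y|>1\}$. Hence there is $\eta_1$ such that $\mathcal Lf_j\geq c\ep^4|s_j|^{-9/10}$ whenever $|s_j|\leq\eta_1$ and $\ep$ is small. For $|s_j|>\eta_1$ we have $|\mathcal Lf_j|\leq C(\bar\mu^k_j\bar\nu_k+\bar\mu_k\bar\nu^k_j)$, and these terms sum to $O(\ep^3)$. We conclude that
\[
\sum_{0<|s_j|\leq\eta_1}|s_j|^{-9/10}\leq C\ep^{-1}\log(1/\ep).
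\]
The sum with exponent $p$ is at most the power $10p/9$ of this one, and $10/9<8/7$.
\end{proof}

\section{The lower bound}\label{sec.lower}

We keep the setting of Section \ref{sec.dates}. Let $\cC$ be the set of central indices, and put
\[
\kappa=\ep^{2-1/40},\qquad M=\lfloor\ep^{-1/40}\rfloor,\qquad\mathcal A=\{-M,\dots,M\}^{\cC}.
\]
For $k\in\cC$, we call the times $t_k+\kappa a$, with $a\in\{-M,\dots,M\}$, the \emph{slots} of $k$. For $\ba\in\mathcal A$, let $\cP_{\ba}$ be the plan in which each central $t_k$ is moved to $t_k+\kappa a_k$, while the bonuses and the sets are unchanged. The shifts are at most $\ep^{2-1/20}$. By Proposition \ref{prop.sep}, they change the distance from a central date to any other date by a factor $1+o(1)$.

We first show that these plans are, on average, almost optimal.

\begin{lemma}\label{lem.cost}
The average of $J(\cP_{\ba})$ over $\mathcal A$ is at least $J(\cP)-C|\cC|\ep^{6+3/70}$.
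\end{lemma}

\begin{proof}
Fix $k\in\cC$ and the shifts of the other dates, and let the $k$-th date $t$ vary between its first and last slots. In the shifted plan without its $k$-th entry, we still have $\sum_j\bar\nu_j\leq C\ep^2$. Indeed, \eqref{crude} bounds the $O(1/\ep)$ regular terms, and the other terms are unchanged. By \eqref{duhamel}, \eqref{crude} and Proposition \ref{prop.sep}, for $i=1,2$ we have on $D_k$
\[
|\partial_t^iq^k|+\ep^{-2}|\partial_t^iv^k|\leq C+C\ep\cdot\ep^{-\frac87(i+\frac12)} .
\]
The right side is $O(\ep^{-5/7})$ for $i=1$ and $O(\ep^{-13/7})$ for $i=2$. Thus $|\Gamma_k'|+|\Gamma_k''|\leq C\ep^{3-13/7}$, and $|\partial_t^2\log Z|\leq C\ep^{8/7}$ by \eqref{move}. We average over one coordinate of $\ba$ at a time. The linear terms vanish by symmetry, so each coordinate lowers $J$ by at most $C\ep\cdot\ep^{8/7}\cdot\ep^{4-1/10}=C\ep^{6+3/70}$.
\end{proof}

Next we show that the date can be recognized when it arrives. Let $\Q_{\ba}$ be the law of one particle with density $Y/Z$, computed for $\cP_{\ba}$. Define
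\[
\chi_k=1_{\{|x|<\ell_k/2\}}-1_{\{\ell_k/2\leq|x|<\ell_k\}},\qquad\text{so that}\quad\int\chi_k=0,\quad-\int\frac{x^2}2\chi_k=\frac{\ell_k^3}4 .
\]

\begin{lemma}\label{lem.detect}
There is $c_1>0$ such that, for small $\ep$, all $\ba\in\mathcal A$, all $k\in\cC$ and every slot $s=t_k+\kappa a$,
\[
\E_{\Q_{\ba}}\chi_k(X_s)-\E\chi_k(X_s)\quad\text{is}\quad
\begin{cases}\text{at most }c_1\ep^3&\text{if }a<a_k,\\ \text{at least }3c_1\ep^3&\text{if }a=a_k.\end{cases}
\]
\end{lemma}

\begin{proof}
Here $\tau,Y,Z,q,v$ and the dates $t'_j$ are those of $\cP_{\ba}$. Let $g(t,\cdot)$ be the density of $X_t$ weighted by $(Y-1)1_{\tau<t}$. By the Markov property,
\[
\E[\chi_k(X_s)(Y-1)]=\int\chi_k\big[g(s)+q(s)(\tilde v-1)\big]dx,
\]
where $\tilde v=v(s)$ if $a<a_k$, and $\tilde v=e^{b_k-\psi}$ if $a=a_k$.

There is no date in $[s-\kappa,s)$, and none in $[s,s+\kappa)$ if $a<a_k$. Since $q(s-\kappa)\leq C$ and $g(s-\kappa)\leq C\ep^2$, the oscillations of $q(s)$ and $\ep^{-2}g(s)$ on $D_k$ are $O(\ep/\sqrt\kappa)=o(1)$. The same holds for $\ep^{-2}v(s)$ if $a<a_k$. If $a=a_k$, then $\tilde v-1=b_k-x^2/2+O(\ep^4)$ on $D_k$. Since $Z-1$ and $\E\chi_k(X_s)$ are both $O(\ep^2)$, it follows that
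\[
\E_{\Q_{\ba}}\chi_k(X_s)-\E\chi_k(X_s)=\tfrac14q(s,0)\ell_k^3\,1_{a=a_k}+o(\ep^3).
\]

It remains to show that $q(s,0)\geq c$. Fix $0<h\leq\min\{\eta/2,1/8\}$. For $t\in(s-h,s]$, let $\tilde q(t,\cdot)$ be the density of $X_t$ on the event that $|X|\geq1$ up to time $s-h$. On this event, $\tau>s-h$. For $|x|\leq1/2$, the function $\tilde q(t,x)$ is non-decreasing in $t$, because $t^{-1/2}e^{-z^2/4t}$ increases on $(0,1/8]$ when $|z|\geq1/2$. Also $\tilde q(s,0)\geq c(h)$ and $|\tilde q_x(s)|\leq C(h)$, so $\tilde q(s)\leq2\tilde q(s,0)$ on every $D_j$ once $\ep$ is small. A union bound and \eqref{count} give
\[
q(s,0)\geq\tilde q(s,0)-\sum_{s-h<t'_j<s}\int_{D_j}\tilde q(t'_j,x)p_{s-t'_j}(x)\,dx\geq\tilde q(s,0)(1-Ch^{1/4}),
\]
with $C$ independent of $h$. We choose $h$ so that $Ch^{1/4}\leq1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.lower}]
The functions $w_b$ depend only on $x_1$, and the planner may ignore the other coordinates. So we can take $d=1$. Let $K=\lceil AN\delta^{1/6}\rceil$ and $\ep=K/N$, with a large constant $A$ to be chosen. For large $N$,
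\begin{equation}\label{scale}
A^6\log N\leq N\ep^6\leq2A^6\log N .
\end{equation}
By Lemma \ref{lem.dual}, we can choose $n_0$ so that $J(\cP)\geq\cR(0,\ep\delta_\pi)-1/N$.

We first consider $K$ particles started from $\pi$, and use the following strategy in Lemma \ref{lem.ch}. At each date $t_j$ which is not central, remove the surviving particles in $D_j$. For central $k$, remove the surviving particles in $D_k$ at the first slot $s$ of $k$ such that
\[
\frac1K\sum_{i=1}^K\chi_k(X^i_s)-\E\chi_k(X_s)\geq2c_1\ep^3,
\]
or at the last slot if there is none. The sum includes the particles already removed, which is allowed since all the Brownian motions are observed. Let $\hat\ba\in\mathcal A$ record the slots used.

Under $\Q_{\ba}^{\otimes K}$, the summands are independent, bounded by $1$, and have variance at most $C\ep$. By Lemma \ref{lem.detect} and Bernstein's inequality, each test at a slot with $a\leq a_k$ gives the wrong answer with probability at most $2e^{-cK\ep^5}=2e^{-cN\ep^6}$. By \eqref{scale}, we can fix $A$ so that this is at most $N^{-2}$. There are fewer than $N$ slots in total, so $\Q_{\ba}^{\otimes K}(\hat\ba=\ba)\geq1/2$.

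On $\{\hat\ba=\ba\}$, every particle is removed according to $\cP_{\ba}$. Using \eqref{lin} on each of these disjoint events, and then Jensen's inequality and Lemma \ref{lem.cost}, we find
\[
\E e^F\geq\sum_{\ba\in\mathcal A}e^{NJ(\cP_{\ba})}\,\Q_{\ba}^{\otimes K}(\hat\ba=\ba)\geq\tfrac12(2M+1)^{|\cC|}\exp\big(NJ(\cP)-C|\cC|N\ep^{6+3/70}\big).
\]
Now $N\ep^{6+3/70}\to0$, $\log(2M+1)\geq c\log N$ and $|\cC|\geq c/\ep$. Therefore
\begin{equation}\label{smallmass}
\cR^N(0,(\pi,\dots,\pi))-\cR(0,\ep\delta_\pi)\geq c\,\frac{\log N}{N\ep}\geq c\,\delta^{5/6}.
\end{equation}

To obtain a configuration $\bx$ of $N$ particles, we add $N-K$ particles at $0$. Removing them at time $0$ shows that $\cR^N(0,\bx)\geq\frac12(1-\ep)^2+\cR^N(0,(\pi,\dots,\pi))$. In view of \eqref{smallmass}, it suffices to prove that
\begin{equation}\label{full}
\cR\big(0,(1-\ep)\delta_0+\ep\delta_\pi\big)\leq\tfrac12(1-\ep)^2+\cR(0,\ep\delta_\pi).
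\end{equation}
Since $\cR\geq0$, we need only consider schedules $b$ whose value $J(b)$, for the measure on the left, is at least $\frac12(1-\ep)^2$. Let $b_*$ be the largest bonus, $t_*$ its date, and $b'$ the rest of the schedule. From $\log w_b\leq b_*$ we get $(1-b_*)^2+\|b'\|^2\leq2\ep$. For small $\ep$, this gives $b_*\leq3/2$ and $\max b'\leq b_*-1/4$. Since $\psi(\pi)=2$, it follows that
\begin{align*}
w_b(0,0)&\leq e^{b_*}\E_{0,0}\,e^{-\min\{\psi(X_{t_*}),1/4\}}\leq e^{b_*-ct_*},\\
w_b(0,\pi)&\leq w_{b'}(0,\pi)+\E_{0,\pi}\big(e^{b_*-\psi(X_{t_*})}-1\big)_+\leq w_{b'}(0,\pi)+Ct_* .
\end{align*}
Hence
\[
J(b)\leq(1-\ep)b_*-\tfrac12b_*^2+\cR(0,\ep\delta_\pi)+\big(C\ep-c(1-\ep)\big)t_* .
\]
For small $\ep$ the last term is non-positive, and \eqref{full} follows.
\end{proof}

\begin{thebibliography}{CJMS23}

\bibitem[AAV18]{AAV} A.~R. Asadi, E.~Abbe and S.~Verd\'u. Chaining mutual information and tightening generalization bounds. \emph{Advances in Neural Information Processing Systems} 31, 2018.

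\bibitem[BD98]{BD} M.~Bou\'e and P.~Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.} 26:1641--1659, 1998.

\bibitem[CDJS23]{CDJS} P.~Cardaliaguet, S.~Daudin, J.~Jackson and P.~E. Souganidis. An algebraic convergence rate for the optimal control of McKean--Vlasov dynamics. \emph{SIAM J. Control Optim.} 61, 2023.

\bibitem[CJMS23]{CJMS} P.~Cardaliaguet, J.~Jackson, N.~Mimikos-Stamatopoulos and P.~E. Souganidis. Sharp convergence rates for mean field control in the region of strong regularity. arXiv:2312.11373.

\bibitem[CJS26]{CJS} P.~Cardaliaguet, J.~Jackson and P.~E. Souganidis. Mean field control with stopping. arXiv:2603.21204.

\bibitem[CD25]{CD} L.-P. Chaintron and S.~Daudin. Optimal rate of convergence in the vanishing viscosity for quadratic Hamilton--Jacobi equations. arXiv:2502.09103.

\bibitem[Dah78]{Dah} B.~E.~J. Dahlberg. On the distribution of Fekete points. \emph{Duke Math. J.} 45:537--542, 1978.

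\bibitem[DDJ24]{DDJ} S.~Daudin, F.~Delarue and J.~Jackson. On the optimal rate for the convergence problem in mean field control. \emph{J. Funct. Anal.} 287, 2024.

\bibitem[HRSV17]{HRSV} D.~P. Hardin, A.~Reznikov, E.~B. Saff and A.~Volberg. Local properties of Riesz minimal energy configurations and equilibrium measures. arXiv:1707.03926.

\bibitem[He23]{He} X.~He. On the limit theory of mean field optimal stopping with non-Markov dynamics and common noise. arXiv:2310.00407.

\bibitem[Mun26]{Mun} S.~Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062.

\bibitem[PS14]{PS} M.~Petrache and S.~Serfaty. Next order asymptotics and renormalized energy for Riesz interactions. arXiv:1409.7534.

\bibitem[TTZ24]{TTZ} M.~Talbi, N.~Touzi and J.~Zhang. From finite population optimal stopping to mean field optimal stopping. \emph{Ann. Appl. Probab.} 34, 2024.

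\end{thebibliography}

\end{document}
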